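\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{Three halves is better than two:\\ tight bounds for rating scales that adapt across items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform ranks $n$ items with independent uniform qualities from $k$ binary ratings per item. Shan, Sun and Wang show that if all items follow the same tree of monotone rating scales, then binary search is optimal and has Kendall error $2^{-k}$. We determine how far this can be improved when the platform schedules the ratings and chooses each scale from the earlier ratings of all items. First, the optimal error is $\Theta(\min\{n4^{-k},2^{-k}\})$. The construction uses exact threshold scales, and the lower bound holds for all monotone scales and all aggregation rules. We also obtain the optimal order for every batch size. Second, recovering the entire ranking has a sharp threshold at $k=\frac32\log_2 n$, whereas binary search needs $2\log_2 n$ ratings. Finally, when $n$ is much larger than $2^k$, we find the optimal error up to a factor $1+o(1)$. It is attained by shifting each item's thresholds at random, and for large $k$ it is two thirds of the error of binary search.
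\end{abstract}

\section{Introduction}

The question that a platform asks its users determines what it can learn from their answers. Garg and Johari \cite{GJ} model a binary question as a \emph{rating scale}: a nondecreasing function $\beta$, where $\beta(\theta)$ is the chance that an item of quality $\theta\in[0,1]$ is rated positively. They optimize one scale that is shown to everybody.

Shan, Sun and Wang \cite{SSW} let the scale vary between the $k$ users who rate an item. If the scales are fixed in advance, evenly spaced thresholds are optimal, and the Kendall objective falls short of perfect accuracy by $1/(k+1)$. If each scale may depend on the item's earlier ratings, binary search is optimal and the shortfall is $2^{-k}$. They leave the joint design of scales and aggregation rules open.

The rate $2^{-k}$ looks final, because $k$ bits can place an item in only $2^k$ classes. A ranking, however, does not require every quality to be known accurately. An item must be measured precisely only if it is close to a competitor, and the ratings of other items reveal where the competitors are. The designs in \cite{SSW} do not use this information, since they apply the same scales, or the same tree of scales, to every item. We therefore ask:

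\begin{quote}
\emph{If the scales may differ across items and depend on all ratings collected so far, how accurately can $n$ items be ranked with $k$ ratings each?}
\end{quote}

\paragraph{Overview of results.}
As in \cite{SSW}, qualities are uniform and every nondecreasing scale is available, including exact thresholds. We take the $n$ qualities to be independent, and we let the platform decide which item is rated next.
\begin{itemize}
\item With fully sequential ratings, the optimal Kendall error is $\Theta(\min\{n4^{-k},2^{-k}\})$ for all $n\ge2$ and $k\ge1$. For a fixed catalog the exponent in \cite{SSW} doubles, and it cannot be improved further. The main work is to show that the factor $n$ is unavoidable. Theorem~\ref{thm:main} gives the optimal order for every batch size, with absolute constants.

\item With fully sequential ratings, the entire ranking can be recovered with probability tending to one if $k-\frac32\log_2n\to+\infty$. If $k-\frac32\log_2n\to-\infty$, every design succeeds with probability tending to zero (Theorem~\ref{thm:exact}).

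\item For fixed $k$ and $n\to\infty$, independent random shifts of the thresholds are optimal for every bounded weight function (Theorem~\ref{thm:large}). For Kendall's $\tau$ we compute their optimal error exactly. It is always below the error in \cite{SSW}, and the ratio tends to $2/3$ as $k$ grows. This gain is available even when all scales are fixed in advance.
\end{itemize}
We also show that binary search over suitable intervals is optimal among common trees of scales for every weight function (Proposition~\ref{prop:common}). This answers the question in \cite[Remark 12]{SSW}.

\section{Related work}

\paragraph{Rating scale design.}
Our objective and our batch model come from \cite{GJ,SSW}. The optimality theorems of \cite{SSW} concern designs that are common to all items, and our results do not contradict them. We measure the cost of that restriction.

\paragraph{Different tests for different items.}
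The closest work to Theorem~\ref{thm:large} is by Banerjee, Kempe and Kleinberg \cite{BKK}, who give each item a single threshold test. They show that unequal tests beat a common test, find the best tests for any number of items, and prove that the best i.i.d.\ thresholds are uniform on $[\frac14,\frac34]$, with inversion probability $5/24$. The idea of randomizing tests across items to improve a ranking is theirs. We solve the i.i.d.\ problem for every number of ratings, and we show that on a large catalog even adaptation across items cannot improve on it. Our design is a form of subtractive dithering \cite{Roberts}, and our lower bound uses the averaging argument behind the Welch bound \cite{Welch}.

\paragraph{Auctions with limited communication.}
Blumrosen, Nisan and Segal \cite{BNS} study the allocation of one good when each bidder sends a few bits. They show that asymmetric thresholds help, and that sequential communication saves at most a factor $n$ in the number of bits. Kos \cite{Kos} treats two buyers and a bound on the total number of binary questions. His optimal mechanism questions one buyer and then puts a single last question to the other. Our construction ends with a comparison of the same kind. These papers optimize the allocation to one winner, whereas we rank all $n$ items and each item's budget has to serve $n-1$ comparisons.

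\paragraph{Sorting with a budget per element.}
Fragile complexity \cite{Afshani} bounds the number of comparisons in which any one element takes part. There a query compares two items directly. Here it only compares an item with a number, which may itself take many ratings to locate.

\section{Problem formulation}

There are $n\ge2$ items with independent qualities $\theta_1,\dots,\theta_n$, uniform on $[0,1)$. Each item receives $k$ ratings in $R=k/b$ batches of size $b$, where $b$ divides $k$. We write
\[
B:=b+1,\qquad N:=B^{R}.
\]
Fully sequential ratings correspond to $b=1$ and $N=2^k$. A single batch corresponds to $b=k$ and $N=k+1$.

\paragraph{Designs.}
At each step a \emph{design} selects an item that has a batch left, together with $b$ nondecreasing scales $\beta:[0,1]\to[0,1]$. It then observes the $b$ responses. A response for item $i$ under $\beta$ is positive with probability $\beta(\theta_i)$, using fresh randomness. The selection may depend on all previous responses and on the platform's own randomness. After $nR$ steps the design outputs a ranking, possibly with ties, by any rule.

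\paragraph{Platform objective.}
A pair of items has \emph{cost} $0$ if it is ranked correctly, $1$ if it is tied, and $2$ if it is reversed. Given a symmetric integrable weight function $w\ge0$, the \emph{error} of a design is
\[
L_w:=\binom n2^{-1}\sum_{i<j}\E\big[w(\theta_i,\theta_j)\,\mathrm{cost}(i,j)\big].
\]
The objective of \cite{SSW} is $W_k=\iint w-L_w$. For Kendall's $\tau$, where $w\equiv1$, we drop the subscript, so that $L=1-W_k$. Let $L_w^*$ and $L^*$ be the infima over all designs.

\paragraph{The benchmark.}
Given any partition of $[0,1)$ into at most $B^r$ intervals, a $B$-ary search with threshold scales finds the interval of an item in $r$ batches. Searching $N$ equal intervals gives $L=1/N$. This is the optimal value in the non-adaptive, adaptive and batch models of \cite[Theorems 4 and 6, Proposition 13]{SSW}.

\section{Local result: holding back one rating}

We begin with two items, where the source of the gain is easiest to see.

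\begin{example}\label{ex:two}
Let $n=2$ and $b=1$. Use $k-1$ ratings to locate item $1$ in a dyadic interval $I$ of length $2^{1-k}$. Cut $I$ into $2^k$ equal slots, and use the $k$ ratings of item $2$ to find the slot nearest to $\theta_2$. If this is the first slot, rank item $2$ lower, and if it is the last slot, rank item $2$ higher. Otherwise use the last rating of item $1$ to compare $\theta_1$ with the midpoint of that slot, and rank accordingly. A mistake requires both qualities to lie in the same slot, which has probability $2\cdot4^{-k}$.
\end{example}

The design uses the ratings of item $1$ to choose the scales of item $2$, and then returns to item $1$. Both features are needed for more than a constant gain.

\begin{proposition}[Interleaving is necessary]\label{prop:serial}
Suppose that each item receives all of its batches consecutively, or that the scales of each item depend only on its own responses and on the platform's randomness. Then $L\ge 1/(2N)$.
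\end{proposition}

The proof is in Appendix~\ref{a:trees}.

\section{Global result: the optimal error for $n$ items}

\subsection{Ranking a typical pair}

With more than two items, the platform does not know in advance which competitor an item will be close to. The next theorem gives the price of this uncertainty. Define
\[
\Delta:=\min\left\{\frac{(n-1)B}{N^2},\ \frac1N\right\}.
\]

\begin{theorem}\label{thm:main}
For Kendall's $\tau$, all $n\ge 2$, all $k\ge1$ and every batch size $b$ dividing $k$,
\[
\frac{\Delta}{200}\ \le\ L^*\ \le\ 16\Delta .
\]
In particular, $L^*=\Theta(\min\{n4^{-k},2^{-k}\})$ when $b=1$.
\end{theorem}

For the upper bound, each item spends half of its possible outcomes on a common grid and the other half on refining the blocks of the grid that earlier items occupy. The first item in each block keeps its last batch for comparisons with later arrivals. The details are in Appendix~\ref{a:upper}.

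The lower bound must allow the thresholds of one item to depend on arbitrarily fine information about all the others. We outline its four steps for $b=1$ and $n\le 2^{k-1}$, with $[0,1)$ cut into about $n$ equal cells.
\emph{Step 1: one item cannot concentrate on every cell.} Once the other qualities are fixed, item $j$ faces an ordinary search tree. If $q(C)$ is the largest number of thresholds inside a cell $C$ on a search path to $C$, then $\sum_C2^{q(C)}=O(2^k)$.
\emph{Step 2: the competitors are spread out.} They occupy a constant fraction of the cells, so the cell of a typical competitor has $q(C)\le k-\log_2n+O(1)$.
\emph{Step 3: two items of equal quality.} If $\theta_i=\theta_j=x$, the responses are determined by the cell of $x$ and by the answers to thresholds inside that cell. They therefore carry at most $\log_2n+2(k-\log_2n)+O(1)$ bits about $x$.
\emph{Step 4: the remaining uncertainty.} This leaves an interval of length $\Omega(n4^{-k})$ around $x$, within which the two items cannot be ordered reliably.
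The full proof is in Appendix~\ref{a:lower}.

\subsection{Recovering the entire ranking}

A design \emph{succeeds} if it ranks every pair correctly, with no ties. Common binary search fails whenever two items share one of its $2^k$ intervals, so by the birthday problem it needs about $2\log_2n$ ratings. Counting permutations shows only that about $\log_2n$ ratings are necessary. The answer lies halfway between.

\begin{theorem}\label{thm:exact}
Consider any sequence of parameters $(n,k,b)$. If $n^2\Delta\to0$, some design succeeds with probability tending to $1$. If $n^2\Delta\to\infty$, the largest probability of success tends to $0$. For $b=1$, the first case holds when $k-\frac32\log_2n\to+\infty$, and the second holds when $k-\frac32\log_2n\to-\infty$.
\end{theorem}

The second assertion does not follow from Theorem~\ref{thm:main}, since a large expected number of mistakes could come from a rare event. In Appendix~\ref{a:exact} we reflect the quality of one item across that of a close neighbor. For most close pairs this leaves the output unchanged and turns a success into a ranking with exactly one mistake. Each such failure arises from at most one success, so successes must be rare.

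\section{Designing scales for large catalogs}

When $n\ge N$, Theorem~\ref{thm:main} says that the benchmark $1/N$ has the right order. We now find the right constant for $n\gg N$.

\paragraph{Dithered designs.}
Fix a nondecreasing function $F:[0,1]\to[0,N-1]$. Draw an independent offset $U_i$, uniform on $[0,1)$, for each item. Determine $\lfloor F(\theta_i)+U_i\rfloor\in\{0,\dots,N-1\}$ by a $B$-ary search, and rank the items by the score
\[
\lfloor F(\theta_i)+U_i\rfloor-U_i .
\]
No scale depends on the ratings of another item. When $b=k$, all scales are fixed in advance, and the score is the number of positive ratings minus the offset. Writing $u_+=\max\{u,0\}$, let
\begin{equation}\label{eq:Lambda}
\Lambda_w(N):=\inf_F\int_0^1\!\!\int_0^1w(x,y)\,\big(1-|F(x)-F(y)|\big)_+^2\,dx\,dy .
\end{equation}

\begin{theorem}\label{thm:large}
The error of the dithered design with function $F$ is the integral in \eqref{eq:Lambda}. For every bounded weight function and all $n,k,b$,
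\[
\Lambda_w(N)-\frac{\|w\|_\infty}{n}\ \le\ L_w^*\ \le\ \Lambda_w(N).
\]
For Kendall's $\tau$ the infimum in \eqref{eq:Lambda} is attained, and
\[
\Lambda(N)=\frac{2}{3(N-1+\gamma_N)},\qquad \gamma_N:=\frac{\E[D^2]}{\E[D]}\in\Big[\frac1{\sqrt3},\frac34\Big].
\]
Here $D$ is the distance by which a random walk, started at $0$ with steps uniform on $[-1,1]$, overshoots the interval $[0,N-1]$ when it first leaves it.
\end{theorem}

The proof is in Appendix~\ref{a:large}. It follows that $L^*=(1+o(1))\Lambda(N)$ whenever $n/N\to\infty$. For one rating, $\gamma_2=3/5$ and $\Lambda(2)=5/12$, which is twice the inversion probability found in \cite{BKK}. With ten non-adaptive ratings, dithering raises the Kendall objective from $10/11\approx0.909$ to more than $0.936$. Common non-adaptive scales need at least fifteen ratings to match this.

The dithered design changes both the scales and the aggregation rule. Changing only the aggregation rule gains nothing.

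\begin{proposition}[Common scales]\label{prop:common}
Let $b\in\{1,k\}$ and let $w$ be any weight function. Suppose all items are rated with the same binary tree of scales if $b=1$, or with the same $k$ scales if $b=k$. Then, under any aggregation rule, $L_w$ is at least the error of searching the best partition of $[0,1)$ into $N$ intervals.
\end{proposition}

The case $b=1$ removes the monotonicity assumption on $w$ from \cite[Theorem 6]{SSW}. The proof, in Appendix~\ref{a:common}, shows that common scales do no better than a single offset shared by all items. A shared offset costs $(1-|F(x)-F(y)|)_+$ on the pair $(x,y)$, and independent offsets square this cost.

\section{Conclusion and discussion}

Letting scales differ across items has two separate benefits. Random shifts remove up to a third of the Kendall error, and on a large catalog nothing more is possible. When the catalog is small compared with $2^k$, fully sequential ratings that adapt across items reduce the error from $2^{-k}$ to order $n4^{-k}$, and this is also optimal.

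\paragraph{Limitations.}
Our lower bounds allow noisy scales, but our constructions use exact thresholds, as do the optimal designs in \cite{SSW}. The construction for Theorem~\ref{thm:main} needs more closely spaced thresholds than binary search does, and it needs control over the order of the ratings. We also require $k$ ratings for every item. A platform that can move ratings between items faces a different problem.

\paragraph{Open questions.}
We do not know the sharp constant in Theorem~\ref{thm:main} when $n=O(N)$, or the limiting probability of success when $k-\frac32\log_2n$ stays bounded. It would also be useful to know the optimal error when users arrive at items in a random order.

\begin{thebibliography}{9}
\bibitem{Afshani} P.~Afshani, R.~Fagerberg, D.~Hammer, R.~Jacob, I.~Kostitsyna, U.~Meyer, M.~Penschuck and N.~Sitchinava. Fragile complexity of comparison-based algorithms. In \emph{ESA}, 2019.
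\bibitem{BKK} S.~Banerjee, D.~Kempe and R.~Kleinberg. Threshold tests as quality signals: optimal strategies, equilibria, and price of anarchy. In \emph{WINE}, 2021. arXiv:2110.10881.
\bibitem{BNS} L.~Blumrosen, N.~Nisan and I.~Segal. Auctions with severely bounded communication. \emph{Journal of Artificial Intelligence Research} 28, 2007. arXiv:1110.2733.
\bibitem{GJ} N.~Garg and R.~Johari. Designing optimal binary rating systems. In \emph{AISTATS}, 2019. arXiv:1806.06908.
\bibitem{Kos} N.~Kos. Asking questions. \emph{Games and Economic Behavior} 87, 2014.
\bibitem{Roberts} L.~G.~Roberts. Picture coding using pseudo-random noise. \emph{IRE Transactions on Information Theory} 8, 1962.
\bibitem{SSW} L.~Shan, A.~Sun and J.~Wang. Two is better than one: optimizing binary rating scales for online platforms. arXiv:2611.23626, 2026.
\bibitem{Welch} L.~R.~Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Transactions on Information Theory} 20, 1974.
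\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Threshold trees and the proof of Proposition~\ref{prop:serial}}\label{a:trees}

A \emph{threshold tree} is a deterministic design of the following form. Each node carries a box $\prod_i[l_i,r_i)$, which is the set of quality vectors that reach it. A node that rates item $i$ has thresholds
\[
l_i=:\tau_0\le\tau_1\le\dots\le\tau_b\le\tau_{B}:=r_i
\]
and uses the scales $\one[\theta\ge\tau_1],\dots,\one[\theta\ge\tau_b]$. Its $B$ children replace the $i$-th side by $[\tau_c,\tau_{c+1})$, for $c=0,\dots,b$. We keep children with empty boxes, and every path from the root to a leaf rates each item $R$ times.

\begin{lemma}\label{lem:trees}
Up to events of probability zero, every design is a mixture of threshold trees.
\end{lemma}

\begin{proof}
Generate each response as $\one[U\le\beta(\theta)]$ with its own uniform variable $U$. Condition on these $nk$ variables and on the platform's randomness, all of which are independent of the qualities. Since $\beta$ is nondecreasing, the response equals $\one[\theta\ge\tau]$ for $\theta\ne\tau$, where $\tau=\inf\{x:\beta(x)\ge U\}$ and $\inf\emptyset=1$. Only finitely many thresholds occur, so the exceptions have probability zero. Within a batch, the number of positive responses now determines all responses. Moving a threshold outside $[l_i,r_i]$ to the nearest endpoint changes no response. Nodes with empty boxes can be continued in any admissible way.
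\end{proof}

It therefore suffices to prove the lower bounds in Proposition~\ref{prop:serial} and Theorems~\ref{thm:main}--\ref{thm:large} for a fixed threshold tree. We look at this tree in two ways.

\paragraph{The view of one item.}
Fix the vector $\theta_{-j}$ of all qualities except $\theta_j$. At nodes that rate other items, follow the branch given by $\theta_{-j}$. At nodes that rate $j$, keep all branches. The result is a complete $B$-ary search tree $T_j(\theta_{-j})$ of depth $R$. Its leaves partition $[0,1)$ into $N$ intervals, some possibly empty. The interval that contains $\theta_j$ is the $j$-th side of the leaf reached by $\theta$ in the original tree.

\paragraph{The view of a pair.}
Fix two items $i,j$ and the vector $z$ of the other qualities. Stop as soon as one of $i,j$ has received its last batch. Call that item \emph{closed} and the other one \emph{open}. The stopping nodes partition the square of values $(\theta_i,\theta_j)$ into rectangles $I\times J$. Restricting to the diagonal, we see that the nonempty intervals $O=I\cap J$ partition $[0,1)$. We call them the \emph{pieces}. Each piece belongs to one stopping node, so it has a well-defined closed item. The closed item is never rated again, and hence
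\begin{equation}\label{eq:closed}
\text{for $(\theta_i,\theta_j)\in O\times O$, the output depends only on $z$ and the open item's quality.}
\end{equation}
Let $\ell_{ij}(x,z)$ be the length of the piece that contains $x$. We write $\ell$ for this length when $(i,j)$ is a uniformly random ordered pair of distinct items and $x,z$ are independent and uniform.

\begin{lemma}\label{lem:pieces}
Every threshold tree satisfies $L\ge\frac12\E[\ell]$.
\end{lemma}

\begin{proof}
Fix $i,j,z$, a piece $O=[u,u')$, and the quality $y\in O$ of its open item. By \eqref{eq:closed}, the output is constant as the quality of the closed item ranges over $O$. The integral of the pair's cost over this range is therefore $2(y-u)$, $2(u'-y)$ or $u'-u$. Each of these is at least $2\min\{y-u,u'-y\}$, whose integral over $y\in O$ is $|O|^2/2$. The squares $O\times O$ are disjoint and $\sum_O|O|^2=\int_0^1\ell_{ij}(x,z)\,dx$. Now average over $i,j,z$.
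\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:serial}]
A design of the second kind can be rescheduled to be of the first kind, so suppose the items are served consecutively. Fix $i,j,z$. Which of $i,j$ is served first is determined by $z$, and that item is closed before the other is rated. Hence there are at most $N$ pieces, and $\sum_O|O|^2\ge1/N$ by the Cauchy--Schwarz inequality. Apply Lemma~\ref{lem:pieces}.
\end{proof}

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{a:upper}

Here and in the next subsection, set
\[
K:=B^{R-1},\qquad m:=\min\{n-1,K\},\qquad\text{so that}\qquad \Delta=\frac{m}{BK^2}.
\]
If $n-1\ge K/2$, the benchmark design has error $1/N\le2\Delta$. So assume $n-1<K/2$, in which case $m=n-1$. Let
\[
G:=\lceil K/2\rceil,\qquad M:=1+\Big\lfloor\frac{K-G}{n-1}\Big\rfloor\ \ge\ \frac{K-G+1}{n-1}\ \ge\ \frac{K}{2(n-1)} .
\]
Cut $[0,1)$ into $G$ equal \emph{blocks}, each block into $M$ equal \emph{sub-blocks}, and each sub-block into $B$ equal \emph{slots}.

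\paragraph{First phase.}
Process the items in order. For the current item, form the partition that splits every block occupied by an earlier item into its sub-blocks and leaves the other blocks whole. It has at most $G+(n-1)(M-1)\le K$ intervals, so $R-1$ batches locate the item in it. If the item's block was unoccupied, the item becomes the \emph{host} of the block and keeps its last batch. Otherwise it is a \emph{guest}. Its sub-block is then known, and its last batch determines its slot.

\paragraph{Second phase.}
Rank different blocks in their natural order. In a block with at most $b$ guests, use the midpoints of the guests' slots as thresholds for the host's last batch. Order the guests by slot, with ties inside a slot. Place the host above the guests whose midpoints it passes and below the others. In a block with more than $b$ guests, declare all items tied. Unused ratings are ignored.

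\paragraph{The error.}
A pair is ranked correctly unless it shares a slot or shares a block with more than $b$ guests. The first event has probability
\[
\frac1{GMB}\le\frac{4(n-1)}{BK^2}=4\Delta
\]
and costs at most $2$. The second event costs $1$ and requires at least $b$ further items in the same block. Since $n-1\le G$ and $b!\ge B/2$, its probability is at most
\[
\binom{n-2}{b}G^{-(b+1)}\le\frac1{b!\,G}\Big(\frac{n-1}{G}\Big)^b\le\frac{n-1}{b!\,G^2}\le8\Delta .
\]
Thus $L\le16\Delta$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}\label{a:lower}

We show that the pieces are rarely much shorter than $\Delta$. This is stronger than a bound on their mean, and it is used again for Theorem~\ref{thm:exact}.

\begin{lemma}\label{lem:moment}
Every threshold tree satisfies $\E[\ell^{-1/5}]\le(100/\Delta)^{1/5}$.
\end{lemma}

By Jensen's inequality the lemma gives $\E[\ell]\ge\Delta/100$, and Lemma~\ref{lem:pieces} then gives $L\ge\Delta/200$. It remains to prove Lemma~\ref{lem:moment}.

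\paragraph{Setup.}
Cut $[0,1)$ into $m$ equal half-open \emph{cells}, and let $C(x)$ be the cell that contains $x$. A threshold is \emph{inside} a cell if it lies in the cell's interior. Thresholds are always counted with multiplicity. For a node $v$ and a cell $C$, define
\[
a_v(C):=1+\#\{c\in\{1,\dots,b\}:\text{the threshold $\tau_c$ of $v$ is inside $C$}\}\ \le\ B .
\]
At most $a_v(C)$ of the $B$ intervals created at $v$ meet $C$.

\paragraph{Step 1: one item cannot concentrate on every cell.}
Fix $j$ and $\theta_{-j}$, and keep only the first $R-1$ levels of $T_j(\theta_{-j})$. They contain $b(1+B+\dots+B^{R-2})=K-1$ thresholds. Let $t(C)$ be the number of these that are inside $C$, and let
\[
\Pi_j(C;\theta_{-j}):=\max_{y\in C}\ \prod_{v\text{ on the path of }y}a_v(C),
\]
where the path is taken in the truncated tree and an empty product is $1$. We claim that
\begin{equation}\label{eq:cell}
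\Pi_j(C;\theta_{-j})\le1+4t(C).
\end{equation}

Fix $y\in C$. If its path has at most one threshold inside $C$, the product is at most $1+t(C)$. Otherwise, let $v$ be the first node at which the running count of such thresholds reaches a value $s\ge2$, and let $r$ be the number of batches after $v$ in the truncated tree. At most one of the $s$ thresholds belongs to a node before $v$. The product up to and including $v$ is therefore $s+1$ or $2s$, and both are at most $4(s-1)$. So the whole product is at most $4(s-1)B^r$.

Suppose one of the $s$ thresholds, say $\tau$, belongs to a node before $v$. All other thresholds before $v$ lie outside the interior of $C$. Thus $\tau$ is either the largest earlier threshold that is at most $y$, or the smallest one that exceeds $y$. In both cases $\tau$ is an endpoint of the interval of $v$.

Whether or not such a $\tau$ exists, $s$ consecutive entries of the list $\tau_0\le\dots\le\tau_B$ at $v$ lie in the interior of $C$. Hence $s-1$ children of $v$ have both endpoints there. The subtree of each of these children has $B^r-1$ thresholds, which all lie between the child's endpoints and so are inside $C$. Therefore
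\[
t(C)\ge s+(s-1)(B^r-1)\ge(s-1)B^r ,
\]
which proves \eqref{eq:cell}. Summing over the $m\le K$ cells,
\begin{equation}\label{eq:budget}
\sum_C\Pi_j(C;\theta_{-j})\le m+4(K-1)\le5K .
\end{equation}

\paragraph{Step 2: the competitors are spread out.}
For $i\ne j$, define
\[
Q_{ji}(x,z):=\Pi_j\big(C(x);\theta_{-j}\big),\qquad\text{where $\theta_{-j}$ consists of $\theta_i=x$ and $z$.}
\]
Let $f_C$ be the fraction of the $n-1$ items other than $j$ that lie in $C$. For every $\theta_{-j}$, the Cauchy--Schwarz inequality and \eqref{eq:budget} give
\[
\frac1{n-1}\sum_{i\ne j}\sqrt{\Pi_j(C(\theta_i);\theta_{-j})}=\sum_Cf_C\sqrt{\Pi_j(C;\theta_{-j})}\le\Big(5K\sum_Cf_C^2\Big)^{1/2}.
\]
This holds pointwise, so the dependence of the tree on $\theta_{-j}$ does no harm. Since $\E\sum_Cf_C^2\le\frac1{n-1}+\frac1m\le\frac2m$, Jensen's inequality yields
\begin{equation}\label{eq:Q}
\E\sqrt{Q_{ji}(x,z)}\le\sqrt{10K/m},
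\end{equation}
where $(i,j)$, $x$ and $z$ are random as in the definition of $\ell$. By symmetry, the same bound holds for $Q_{ij}$.

\paragraph{Step 3: two items of equal quality.}
Fix $i,j,z$ and run the tree with $\theta_i=\theta_j=x$ until one of the two items is closed. Let $p(x)$ be the product of $a_v(C(x))$ over the nodes $v$ at which this run rates $i$ or $j$. The nodes that rate $j$ form an initial part of the path of $x$ in $T_j(\theta_{-j})$, and likewise for $i$. Exactly one node of the run is the last batch of $i$ or $j$. Hence
\begin{equation}\label{eq:p}
p(x)\le B\,Q_{ji}(x,z)\,Q_{ij}(x,z).
\end{equation}

Fix a cell $C$. The function $p$ has a constant value $p_{O,C}$ on each nonempty set $O\cap C$. Consider a random descent of the tree that follows $z$ at nodes rating other items. At a node rating $i$ or $j$, it picks uniformly among the children whose rectangles meet $\{(x,x):x\in C\}$. There are at most $a_v(C)$ such children, so the descent reaches the stopping node of $O$ with probability at least $1/p_{O,C}$. As in Kraft's inequality, it follows that $\sum_{O:\,O\cap C\ne\emptyset}1/p_{O,C}\le1$. Consequently
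\begin{equation}\label{eq:kraft}
\int_0^1\frac{dx}{\ell_{ij}(x,z)\,p(x)}=\sum_C\ \sum_{O:\,O\cap C\ne\emptyset}\frac{|O\cap C|}{|O|\,p_{O,C}}\le m .
\end{equation}

\paragraph{Step 4: the remaining uncertainty.}
By \eqref{eq:p}, we have $\ell^{-1/5}\le B^{1/5}(\ell p)^{-1/5}Q_{ji}^{1/5}Q_{ij}^{1/5}$. H\"older's inequality with exponents $5,\frac52,\frac52$, followed by \eqref{eq:kraft} and \eqref{eq:Q}, gives
\[
\E[\ell^{-1/5}]\le B^{1/5}\Big(\E\frac1{\ell p}\Big)^{1/5}\big(\E\sqrt{Q_{ji}}\big)^{2/5}\big(\E\sqrt{Q_{ij}}\big)^{2/5}
\le(Bm)^{1/5}\Big(\frac{10K}{m}\Big)^{2/5}=\Big(\frac{100}{\Delta}\Big)^{1/5}.
\]
This proves Lemma~\ref{lem:moment} and Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{a:exact}

A pair that is not ranked correctly costs at least $1$. By the union bound, the design of Appendix~\ref{a:upper} fails with probability at most $\binom n2\cdot16\Delta\le8n^2\Delta$. This proves the first assertion.

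Now let $n^2\Delta\to\infty$, which forces $n\to\infty$. Fix $\lambda>0$, set $\delta:=\lambda/(n(n-1))$, and take $n$ large enough that $\delta\le\frac12$. Fix a threshold tree and let $S$ be the event that it succeeds.

\paragraph{Step 1: most close pairs lie deep in a piece.}
Given $i,j,z$, call a point $y$ \emph{deep} if $(y-\delta,y+\delta)$ lies in a single piece and contains no coordinate of $z$. In a piece $O$, the points within $\delta$ of an endpoint have measure $\min\{|O|,2\delta\}$. So for random $(i,j)$, $y$ and $z$, Lemma~\ref{lem:moment} and the inequality $\min\{1,u\}\le u^{1/5}$ give
\[
\Prob[y\text{ is not deep}]\le\E\min\Big\{1,\frac{2\delta}\ell\Big\}+2\delta(n-2)\le\Big(\frac{200\,\delta}{\Delta}\Big)^{1/5}+\frac{2\lambda}n=:\eta .
\]
The number $\eta$ does not depend on the tree, and $\eta\to0$ for fixed $\lambda$.

Let $A_{ij}$ be the event that $\theta_i$ and $\theta_j$ lie in the same piece, the quality of the open item of that piece is deep, and $|\theta_i-\theta_j|<\delta$. Given $z$, its probability is $2\delta$ times the measure of the deep points. Therefore
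\begin{equation}\label{eq:Aij}
\sum_{i<j}\Prob[A_{ij}]\ge\binom n2\,2\delta\,(1-\eta)=\lambda(1-\eta).
\end{equation}

\paragraph{Step 2: reflection.}
On $A_{ij}$, let $y$ be the quality of the open item and $x$ that of the closed item, and replace $x$ by $2y-x$. This is a measure-preserving bijection of $A_{ij}$ to itself. By \eqref{eq:closed}, it does not change the output. Almost surely it reverses the true order of $i$ and $j$. Since $y$ is deep, it changes the true order of no other pair. It therefore maps $S\cap A_{ij}$ into the event that $\{i,j\}$ is the only pair not ranked correctly. These events are disjoint for different pairs, so
\begin{equation}\label{eq:switch}
\sum_{i<j}\Prob[S\cap A_{ij}]\le1 .
\end{equation}

\paragraph{Step 3: counting close pairs.}
Let $Y$ be the number of pairs whose qualities are at distance less than $\delta$ on the circle $\mathbb R/\mathbb Z$. The indicators of these events are pairwise independent with mean $2\delta$. Thus $\E Y=\lambda$ and $\E|Y-\lambda|\le\sqrt{\operatorname{Var}Y}\le\sqrt\lambda$. The variable $Y-\sum_{i<j}\one_{A_{ij}}$ is nonnegative, and by \eqref{eq:Aij} its mean is at most $\lambda\eta$. Together with \eqref{eq:switch}, this gives
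\[
\lambda\,\Prob[S]-\sqrt\lambda\ \le\ \E[Y\one_S]\ \le\ 1+\lambda\eta .
\]
So $\Prob[S]\le\eta+\lambda^{-1}+\lambda^{-1/2}$ for every threshold tree, and by Lemma~\ref{lem:trees} for every design. Taking the limit along the sequence and then letting $\lambda\to\infty$ proves the second assertion.

Finally, for $b=1$ we have $n^2\Delta=\min\{2n^2(n-1)4^{-k},\,n^22^{-k}\}$. The first term tends to $0$ if $k-\frac32\log_2n\to+\infty$, and both terms tend to infinity if $k-\frac32\log_2n\to-\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:large}}\label{a:large}

\paragraph{Step 1: the error of a dithered design.}
The score of item $i$ equals $F(\theta_i)-V_i$, where $V_i$ is the fractional part of $F(\theta_i)+U_i$. Given the qualities, the $V_i$ are independent and uniform on $[0,1)$. If $\theta_i<\theta_j$ and $d=F(\theta_j)-F(\theta_i)$, the pair is reversed with probability $\Prob[V_j-V_i>d]=\frac12(1-d)_+^2$ and tied with probability zero. Its expected cost is $(1-d)_+^2$. This proves the first assertion and the bound $L_w^*\le\Lambda_w(N)$.

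\paragraph{Step 2: the lower bound.}
Fix a threshold tree, and let $I_1\times\dots\times I_n$ be the box of the leaf reached by $\theta$. Given the leaf, the output is fixed and the qualities are independent and uniform on the sides. Define
\[
H_i(x,y):=\frac{\one[x,y\in I_i]}{|I_i|},\qquad H:=\frac1n\sum_{i=1}^nH_i .
\]
For distinct $x,y\in I_i\cap I_j$, the costs of the pair at $(\theta_i,\theta_j)=(x,y)$ and at $(y,x)$ add up to $2$. Since $w$ is symmetric, the expected weighted cost of the pair given the leaf is at least $\iint wH_iH_j$. Also $\iint wH_i^2\le\|w\|_\infty$. Expanding $H^2$ and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:welch}
\iint w\,(\E H)^2\le\E\iint wH^2\le L_w+\frac{\|w\|_\infty}n .
\end{equation}

Number the leaves of $T_i(\theta_{-i})$ from left to right by $0,\dots,N-1$, and let $c_i(x)$ be the number of the leaf that contains $x$. Given $\theta_{-i}$, each leaf interval equals $I_i$ with probability equal to its length. Hence
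\[
\E[H_i(x,y)\mid\theta_{-i}]=\one[c_i(x)=c_i(y)]\ge1-|c_i(x)-c_i(y)| .
\]
Let $F:=\frac1n\sum_i\E c_i$, a nondecreasing function with values in $[0,N-1]$. All the $c_i$ are nondecreasing, so the average of $\E|c_i(x)-c_i(y)|$ is $|F(x)-F(y)|$. As $H\ge0$, we get $\E H(x,y)\ge(1-|F(x)-F(y)|)_+$. The left side of \eqref{eq:welch} is therefore at least $\Lambda_w(N)$.

\paragraph{Step 3: the optimum for Kendall's $\tau$.}
Let $h:=N-1$ and $g(u):=(1-|u|)_+^2$. For a finite signed measure $\nu$ on $[0,h]$, put $\mathcal E(\nu):=\iint g(s-t)\,d\nu(s)\,d\nu(t)$. Passing from $F$ to the law of $F(\theta)$, and back by the quantile function, shows that $\Lambda(N)$ is the infimum of $\mathcal E$ over probability measures on $[0,h]$. We have $g(u)=2\int_0^1(r-|u|)_+\,dr$, and $(r-|s-t|)_+$ is the measure of the set of $v$ with $s,t\in[v,v+r]$. Thus
\begin{equation}\label{eq:psd}
\mathcal E(\nu)=2\int_0^1\!\!\int_{\mathbb R}\nu([v,v+r])^2\,dv\,dr\ \ge0 .
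\end{equation}

Let $X_0=0,X_1,\dots$ be the random walk in the theorem, and let $\sigma$ be the first time it lies outside $[0,h]$. Then $\E\sigma<\infty$ and the stopped walk is bounded, which justifies optional stopping below. A step $\xi$ satisfies $\E|u+\xi|=|u|+\frac12g(u)$. So for each $y\in[0,h]$, the process
\[
|X_t-y|-\frac12\sum_{s<t}g(X_s-y)
\]
is a martingale. Stop it at $\sigma$, and add the resulting identities for $y$ and $h-y$. Since $X_\sigma\in\{-D,h+D\}$, we have $|X_\sigma-y|+|X_\sigma-(h-y)|=h+2D$, and therefore
\[
\E\sum_{s<\sigma}\big[g(X_s-y)+g(h-X_s-y)\big]=4\,\E D .
\]
Writing $\delta_u$ for the point mass at $u$, define the probability measure
\[
\mu^*:=\frac1{2\,\E\sigma}\,\E\sum_{s<\sigma}\big(\delta_{X_s}+\delta_{h-X_s}\big)
\]
on $[0,h]$. We have shown that $\int g(u-y)\,d\mu^*(u)=2\,\E D/\E\sigma$ for every $y\in[0,h]$. For any probability measure $\mu$ on $[0,h]$, the cross term between $\mu^*$ and $\mu-\mu^*$ therefore vanishes, and \eqref{eq:psd} gives
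\[
\mathcal E(\mu)=\mathcal E(\mu^*)+\mathcal E(\mu-\mu^*)\ge\mathcal E(\mu^*)=\frac{2\,\E D}{\E\sigma}.
\]
Hence the quantile function of $\mu^*$ is an optimal $F$. Optional stopping for the martingale $X_t(X_t-h)-t/3$ gives $\E\sigma=3\,\E[D(h+D)]$. So $\Lambda(N)=2/(3(h+\gamma_N))$.

\paragraph{Step 4: bounds on $\gamma_N$.}
For a probability measure $\mu$ on $[0,h]$, the function $v\mapsto\mu([v,v+r])$ has integral $r$ and vanishes outside $[-r,h]$. Apply the Cauchy--Schwarz inequality in \eqref{eq:psd}, and then Jensen's inequality for the density $3r^2$, whose mean is $\frac34$:
\[
\mathcal E(\mu)\ge2\int_0^1\frac{r^2}{h+r}\,dr\ge\frac{2}{3(h+\frac34)} .
\]
Thus $\gamma_N\le\frac34$. For the other bound, let $\nu$ be Lebesgue measure on $[0,h]$ plus an atom of mass $a=1/\sqrt{12}$ at each endpoint. Since $h\ge1$,
\[
\mathcal E(\nu)=\Big(\frac{2h}3-\frac16\Big)+\frac{4a}3+2a^2=\frac23(h+2a).
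\]
Dividing by the squared mass $(h+2a)^2$ gives $\gamma_N\ge2a=1/\sqrt3$. \qed

\subsection{Proof of Proposition~\ref{prop:common}}\label{a:common}

In both cases the design has $N-1$ scales $\beta_1,\dots,\beta_{N-1}$, one for each node of the tree or position in the batch, and each is used at most once per item. We may give the aggregation rule an independent response for every item under every one of these scales, since it can discard those it does not need. Let $F:=\sum_v\beta_v$.

Fix qualities $x<y$ and put $d_v:=\beta_v(y)-\beta_v(x)$. We separate a symmetric part from the responses, as in \cite[Lemma 7]{SSW}. The two responses under $\beta_v$, for the lower and the higher item, satisfy $\Prob[(0,1)]-\Prob[(1,0)]=d_v$. Their joint law is thus an atom of mass $d_v$ at $(0,1)$ plus a nonnegative measure of mass $1-d_v$ that is invariant under exchanging the items.

Taking the product over $v$, the laws of all the data under $(\theta_i,\theta_j)=(x,y)$ and under $(y,x)$ have a common part of mass
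\[
\prod_v(1-d_v)\ge\Big(1-\sum_vd_v\Big)_+ .
\]
On the same data, the costs under the two assignments add up to $2$. Hence, with $U$ uniform on $[0,1)$,
\begin{align*}
L_w&\ge\iint w(x,y)\big(1-|F(x)-F(y)|\big)_+\,dx\,dy\\
&=\E\iint w(x,y)\,\one\big[\lfloor F(x)+U\rfloor=\lfloor F(y)+U\rfloor\big]\,dx\,dy .
\end{align*}
For each value of $U$, the level sets of $\lfloor F+U\rfloor$ partition $[0,1)$ into at most $N$ intervals. The last integral is the error of searching that partition, so it is at least the error of the best partition. \qed

\end{document}
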